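\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumerate}

\newcommand{\ve}{\varepsilon}
\newcommand{\wk}{\rightharpoonup}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\hoz}{H^1_0(\Omega)}
\newcommand{\hmo}{H^{-1}(\Omega)}
\newcommand{\ltoo}{L^2(\Omega)}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}

\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{thm}[lemma]{Theorem}
\theoremstyle{definition}
\newtheorem{rmrk}[lemma]{Remark}

\title{Sharp Energy Bounds for Weak Data and Low-Cost Control Problems with Symmetric Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mahadevan and Muthukumar conjectured a lower bound for energies under $H$-convergence with weakly converging data. For symmetric coefficients we show that it holds only up to a factor, and we find the best factor in terms of the ellipticity constants. For the Dirichlet integral, the conjecture fails for every non-constant periodic scalar conductivity of class $H^1$. For the same integral and a planar mixture of two isotropic phases with constant proportions and constant $H$-limit, it holds exactly when the $H$-limit is that of a simple laminate or an isotropic Hashin--Shtrikman tensor. Finally, we find the largest factor by which the homogenized low-cost control problem can overestimate the optimal cost, and we characterize the control sets for which it is the $\Gamma$-limit in all symmetric media.
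\end{abstract}

\section{Introduction}

Throughout, $\Omega\subset\mathbb{R}^n$, $n\ge1$, is a bounded domain with smooth boundary, and $\ve$ runs through a sequence decreasing to zero. For $0<\alpha\le\beta$, we write $\cM(\alpha,\beta,\Omega)$ for the measurable fields of \emph{symmetric} matrices with eigenvalues in $[\alpha,\beta]$.

Take $A_\ve\in\cM(\alpha,\beta,\Omega)$, $B_\ve\in\cM(c,d,\Omega)$, $f\in\ltoo$ and a non-empty closed convex set $U\subset\ltoo$. The low-cost control problem is to minimize over $U$
\begin{equation}\label{eq:J}
J_\ve(\theta)=\frac12\int_\Omega B_\ve\nabla u_\ve\cdot\nabla u_\ve\,dx+\frac\ve2\|\theta\|_2^2,
\qquad -\dv(A_\ve\nabla u_\ve)=f+\theta,\quad u_\ve\in\hoz .
\end{equation}

When the price of the control is fixed, the limit problem involves the $H$-limit $A_0$ of $A_\ve$ and an effective cost matrix $B^\sharp$ (cf.~\cite{ksjp,kr}). Bounds on $B^\sharp$ were studied in \cite{kr,gv}. When the price vanishes, the optimal controls are in general only weakly compact in $\hmo$. Partial results for the positive cone were obtained in \cite{km,mn}. Mahadevan and Muthukumar \cite{mm} proved that, for coefficients of period $\ve$ and any $U$, the $\Gamma$-limit is still given by $A_0$ and $B^\sharp$. They asked whether periodicity can be dropped.

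Their proof rests on an energy inequality. Let $v_\ve,v_0\in\hoz$, put
\[
g_\ve=-\dv(A_\ve\nabla v_\ve),\qquad g=-\dv(A_0\nabla v_0),
\]
and consider the two hypotheses
\[
\text{(W1)}\quad v_\ve\wk v_0\ \text{ in }\hoz,\qquad\qquad
\text{(W2)}\quad g_\ve\wk g\ \text{ in }\hmo .
\]
Conjecture~1 of \cite{mm} states that (W1) and (W2) together imply
\begin{equation}\label{eq:main}
\liminf_{\ve\to0}\int_\Omega B_\ve\nabla v_\ve\cdot\nabla v_\ve\,dx\ \ge\ \kappa\int_\Omega B^\sharp\nabla v_0\cdot\nabla v_0\,dx
\end{equation}
with $\kappa=1$. This is proved in \cite[Proposition 3.5]{mm} for coefficients of period $\ve$, provided $\ve^\gamma g_\ve$ is bounded in $\ltoo$ for some $\gamma<1$.

In this article we determine how far these results extend. Put $k(t)=4t/(1+t)^2$. We show (cf.~\S\ref{sec:energy}) that the best constant in the conjectured inequality is
\[
\kappa=k\Big(\frac cd\,k\Big(\frac\alpha\beta\Big)\Big).
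\]
It is less than one unless $\alpha=\beta$ and $c=d$. It cannot be increased even for smooth periodic laminates and $\gamma=1$. We also find the best constants under (W1) alone and under (W2) alone.

Next (cf.~\S\ref{sec:iso}) we ask which media satisfy the conjecture. We treat scalar conductivities with constant mean, variance and $H$-limit, and a class of costs that includes $B_\ve=I$. The conjecture then holds if and only if $B^\sharp$ is given by an explicit formula. This formula fails for \emph{every} non-constant periodic conductivity of class $H^1$. For two phases in the plane, periodic or not, it holds exactly when $A_0$ is the tensor of a simple laminate or one of the two isotropic Hashin--Shtrikman tensors \cite{hs}.

Lastly (cf.~\S\ref{sec:control}) we return to \eqref{eq:J}. The homogenized problem overestimates the optimal cost by at most the factor $1/k(c\alpha^2/(d\beta^2))$, and this factor is sharp. It is the $\Gamma$-limit for all media and all $f$ if and only if the $H^{-1}$-bounded subsets of $U$ are relatively compact in $W^{-1,q}(\Omega)$, $1<q<2$. The positive cone is such a set.

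The tools are collected in \S\ref{sec:prelim}. The constants, the media and the control problems are then treated in \S\ref{sec:energy}, \S\ref{sec:iso} and \S\ref{sec:control}, in that order.

\section{Preliminaries}\label{sec:prelim}

\subsection{$H$-convergence}

The following facts are in \cite{mt}. Let $A_\ve$ $H$-converge to $A_0$. Define $\chi^j_\ve\in\hoz$ by $\dv(A_\ve(e_j+\nabla\chi_\ve^j))=\dv(A_0e_j)$, and let $P_\ve$ have columns $e_j+\nabla\chi^j_\ve$. Then $P_\ve\wk I$ and $A_\ve P_\ve\wk A_0$ in $L^2$, and $P_\ve^tA_\ve P_\ve\to A_0$ in distributions. If $v_0\in C_c^\infty(\Omega)$ and $g_\ve=g$, then
\begin{equation}\label{eq:corr}
\nabla v_\ve-P_\ve\nabla v_0\to0\quad\text{in }\ltoo^n .
\end{equation}
We also use the div--curl lemma: the scalar product of a divergence-free field and a gradient, both weakly convergent in $L^2$, converges in distributions to the product of the limits.

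We call $(A_\ve,B_\ve)$ a \emph{medium} if $A_\ve$ $H$-converges and $P^t_\ve B_\ve P_\ve$ has a limit $B^\sharp$ in distributions. Every pair of sequences has a subsequence which is a medium. The matrix $B^\sharp$ is bounded and coercive, and (cf.~\cite{kr}, \cite[Theorem 3.2]{mm})
\begin{equation}\label{eq:strong}
\int_\Omega B_\ve\nabla v_\ve\cdot\nabla v_\ve\,dx\to\int_\Omega B^\sharp\nabla v_0\cdot\nabla v_0\,dx
\qquad\text{if $g_\ve\to g$ strongly in }\hmo .
\end{equation}

\subsection{Operators on gradients}

We use the projection formalism of the theory of composites (cf.~\cite{milton}). Let $\cG=\{\nabla u:u\in\hoz\}$, with the $L^2$ scalar product $\langle\cdot,\cdot\rangle$, and let $\Pi$ be the orthogonal projection onto $\cG$. Since $\Omega$ is smooth, for $1<q<\infty$ the operator $\Pi$ is bounded in $L^q$, and $\Delta:W^{1,q}_0\to W^{-1,q}$ is an isomorphism.

The operators $\cA_\ve=\Pi A_\ve$ and $\cB_\ve=\Pi B_\ve$ are self-adjoint on $\cG$, with spectra in $[\alpha,\beta]$ and $[c,d]$. Given $v_\ve$ and $v_0$, we write
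\begin{equation}\label{eq:split}
G=\Pi(A_0\nabla v_0)=\nabla(-\Delta)^{-1}g,\qquad E_\ve=\cA_\ve^{-1}G,\qquad \nabla v_\ve=E_\ve+Z_\ve .
\end{equation}
Thus $E_\ve$ is the gradient of the solution with the fixed datum $g$, and \eqref{eq:strong} applies to it. Moreover,
\[
\text{(W1)}\iff Z_\ve\wk0,\qquad\qquad\text{(W2)}\iff\cA_\ve Z_\ve\wk0 .
\]
Either condition makes $Z_\ve$ bounded.

Call a sequence \emph{$2$-equi-integrable} if, for each $\eta>0$, it is the sum of a sequence bounded in $L^4$ and a sequence with $L^2$ norms at most $\eta$. The product of two such sequences is weakly relatively compact in $L^1$. The next lemma uses the perturbation argument behind Meyers' estimate.

\begin{lemma}\label{lm:equi}
The operators $\Pi$, $\cA_\ve$, $\cB_\ve$ and $\cA_\ve^{-1}$ preserve $2$-equi-integrability.
\end{lemma}
\begin{proof}
The first three are uniformly bounded in both $L^2$ and $L^4$. For the last, the series $\cA_\ve^{-1}=\beta^{-1}\sum_{j\ge0}(1-\cA_\ve/\beta)^j$ converges in the operator norm of $\cG$, uniformly in $\ve$.
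\end{proof}

\subsection{An inequality for angles}

For $0<t\le1$ put $r(t)=(1-t)/(1+t)$, so that $k(t)=1-r(t)^2$. The following is a form of the inequalities of Kantorovich and Wielandt (cf.~\cite{bh}).

\begin{lemma}\label{lm:angle}
Let $\cB$ be self-adjoint on a real Hilbert space, with $c\le\cB\le d$. If $|\langle E,Z\rangle|\le r(t)\|E\|\|Z\|$, then
\[
\langle\cB(E+Z),E+Z\rangle\ge k(ct/d)\,\langle\cB E,E\rangle .
\]
\end{lemma}
\begin{proof}
Write $|x|_\cB^2=\langle\cB x,x\rangle$ and assume $E,Z\neq0$. Put $x=E/|E|_\cB$ and $y=\pm Z/|Z|_\cB$, with the sign that makes $\rho=\langle\cB x,y\rangle\ge0$. Since $2|\langle x,y\rangle|\le r(t)(\|x\|^2+\|y\|^2)$,
\[
\frac{1-\rho}{1+\rho}=\frac{|x-y|_\cB^2}{|x+y|_\cB^2}\ge\frac cd\,\frac{\|x-y\|^2}{\|x+y\|^2}\ge\frac cd\,\frac{1-r(t)}{1+r(t)}=\frac{ct}d .
\]
Hence $\rho\le r(ct/d)$. It remains to note that $|E+Z|_\cB^2\ge(1-\rho^2)|E|_\cB^2$.
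\end{proof}

\section{Optimal energy bounds}\label{sec:energy}

The hypotheses (W1) and (W2) make $Z_\ve$ asymptotically orthogonal to $\cA_\ve E_\ve$ and $\cA_\ve^2E_\ve$, respectively. This reduces the lower bound to a Chebyshev approximation problem, as in the error analysis of Krylov methods.

\begin{thm}\label{thm:bound}
For every medium, \eqref{eq:main} holds with $\kappa=k(ct/d)$, where
\begin{enumerate}[(i)]
\item $t=\alpha/\beta$, if \textup{(W1)} holds;
\item $t=\alpha^2/\beta^2$, if \textup{(W2)} holds;
\item $t=k(\alpha/\beta)$, if both hold.
\end{enumerate}
\end{thm}
\begin{proof}
Assume $G\ne0$. In the three cases put, respectively,
\[
\pi(s)=s,\qquad \pi(s)=s^2,\qquad\pi(s)=s(\alpha+\beta-s).
\]
The minimum $\pi_-$ and maximum $\pi_+$ of $\pi$ on $[\alpha,\beta]$ are positive, and $\pi_-/\pi_+=t$. Since
\[
\langle\cA_\ve E_\ve,Z_\ve\rangle=\langle G,Z_\ve\rangle,\qquad
\langle\cA^2_\ve E_\ve,Z_\ve\rangle=\langle G,\cA_\ve Z_\ve\rangle,
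\]
we have $\langle\pi(\cA_\ve)E_\ve,Z_\ve\rangle\to0$ in each case.

Now $\|\pi(\cA_\ve)E_\ve\|\ge\pi_-\|G\|/\beta$. So we may change $Z_\ve$ by a term tending to zero in norm and make this scalar product vanish. By the spectral theorem,
\[
|\langle E_\ve,Z_\ve\rangle|
=\Big|\Big\langle\Big(1-\frac{2\pi(\cA_\ve)}{\pi_-+\pi_+}\Big)E_\ve,Z_\ve\Big\rangle\Big|
\le r(t)\|E_\ve\|\|Z_\ve\| .
\]
Lemma~\ref{lm:angle} and \eqref{eq:strong} give the result.
\end{proof}

\begin{thm}\label{thm:sharp}
For every $n$, $\Omega$, $\alpha\le\beta$ and $c\le d$, none of the three constants in Theorem~\ref{thm:bound} can be increased. This remains true if we require that $A_\ve=a(x_1/\ve)I$ and $B_\ve=b(x_1/\ve)I$, with $a,b$ smooth and $1$-periodic, and that $\ve g_\ve$ be bounded in $\ltoo$.
\end{thm}
\begin{proof}
\emph{Step 1: the cell.} Split $(0,1)$ into intervals $I_-$ and $I_+$. Put $b=d$ on $I_-$ and $b=c$ on $I_+$. Choose the lengths and the function $a$ as follows.
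\begin{enumerate}[(i)]
\item $|I_-|:|I_+|=\alpha:\beta$, with $a=\alpha$ on $I_-$ and $a=\beta$ on $I_+$.
\item $|I_-|=|I_+|$, with $a=\alpha$ on $I_-$ and $a=\beta$ on $I_+$.
\item $|I_-|=|I_+|$, with $a=(\alpha+\beta)/2$ on $I_+$. On $I_-$, the function $a$ takes the values $\alpha$ and $\beta$ on lengths in the ratio $\alpha:\beta$.
\end{enumerate}
In all cases $\int_{I_+}a^{-2}=t\int_{I_-}a^{-2}$. In cases (i) and (iii) we also have $\int_{I_+}a^{-1}=\int_{I_-}a^{-1}$.

Let $a_h=(\int_0^1a^{-1})^{-1}$, $E=a_h/a$ and $\tau=ct/d$, and put $W=\pm r(\tau)E$ on $I_\pm$. Then
\begin{equation}\label{eq:constr}
\int_0^1W=0\ \text{ in cases (i), (iii)},\qquad\int_0^1aW=0\ \text{ in cases (ii), (iii)},
\end{equation}
and
\begin{equation}\label{eq:ratio}
\frac{\int_0^1b(E+W)^2}{\int_0^1bE^2}=\frac{(1-r(\tau))^2+\tau(1+r(\tau))^2}{1+\tau}=k(\tau).
\end{equation}

Now mollify $a$, $b$ and $W$ periodically, recompute $a_h$ and $E$, and project $W$ in $L^2(0,1)$ onto the constraints \eqref{eq:constr}. The last correction tends to zero with the mollification parameter: either $\alpha=\beta$ and the two constraints coincide, or the step function $a$ is linearly independent of $1$. We obtain smooth periodic functions which satisfy \eqref{eq:constr} and whose quotient \eqref{eq:ratio} is as close to $k(\tau)$ as we wish.

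\emph{Step 2: the sequence.} Let bars denote means, and write $\nabla=(\partial_1,\nabla')$. For this laminate,
\[
A_0=\operatorname{diag}(a_h,\bar a,\dots,\bar a),\qquad B^\sharp=\operatorname{diag}(\overline{bE^2},\bar b,\dots,\bar b).
\]
Put $m=1+\overline W$, and let $\psi$ be periodic with $\psi'=E+W-m$. For $\phi\in C_c^\infty(\Omega)$ define
\[
v_\ve=m\phi+\ve\psi(x_1/\ve)\partial_1\phi .
\]
Then $\nabla v_\ve=\big((E+W)(x_1/\ve)\,\partial_1\phi,\ m\nabla'\phi\big)+O(\ve)$, and $\ve g_\ve$ is uniformly bounded. Moreover $v_\ve\wk m\phi$ and
\[
A_\ve\nabla v_\ve\wk\big((a_h+\overline{aW})\partial_1\phi,\ m\bar a\nabla'\phi\big).
\]

In cases (i) and (iii) we have $m=1$, and the required hypotheses hold with $v_0=\phi$. In case (ii), let $g$ be the weak limit of $g_\ve$ and $v_0$ the corresponding homogenized solution. Since $\overline{aW}=0$, the energy estimate gives $\|\nabla(v_0-\phi)\|_2\le C_0\|\nabla'\phi\|_2$, with $C_0$ independent of $\phi$.

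Finally take $\phi=\phi_0\sin(jx_1)$, with $\phi_0\neq0$ fixed and $j\to\infty$. Then $\|\nabla'\phi\|_2/\|\partial_1\phi\|_2\to0$. So the limit of the energies, divided by $\int_\Omega B^\sharp\nabla v_0\cdot\nabla v_0$, tends to the quotient in \eqref{eq:ratio}.
\end{proof}

\begin{rmrk}
For $B_\ve=I$ and $\beta=2\alpha$, the three constants are $8/9$, $16/25$ and $288/289$. All three tend to zero as $\beta/\alpha\to\infty$.
\end{rmrk}

\section{Media satisfying the conjecture --- Isotropic Phases}\label{sec:iso}

In this section the medium has the form
\begin{equation}\label{eq:iso}
A_\ve=a_\ve I,\qquad B_\ve=(\mu+\nu a_\ve)I,\qquad\mu,\nu\in\mathbb{R},\quad\mu\ne0 .
\end{equation}
This includes $B_\ve=I$. For two phases it includes every scalar cost which is constant in each phase and not proportional to $a_\ve$. We assume that
\begin{equation}\label{eq:hom}
a_\ve\wk\bar a,\quad(a_\ve-\bar a)^2\wk\sigma^2\quad\text{weak-* in }L^\infty,\qquad\text{and $\bar a$, $\sigma>0$, $A_0$ are constant.}
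\end{equation}
No periodicity is required. Put
\[
D=\bar aI-A_0,\qquad\lambda=\frac{\tr D}{\sigma^2}.
\]
We say that the medium \emph{satisfies the conjecture} if (W1) and (W2) imply \eqref{eq:main} with $\kappa=1$, for all $v_0$ and $v_\ve$.

Define $w^j_\ve\in\hoz$ by $\Delta w^j_\ve=\partial_ja_\ve$. Let $Q_\ve$ have columns $\nabla w^j_\ve$, and let $C_\ve=P_\ve-I$. The field $I-\lambda Q_\ve$ is a first-order trial field of the kind used by Beran \cite{beran} to bound $A_0$. We shall see that the conjecture holds precisely when this trial field is exact.

We have $\nabla w_\ve^j=\Pi((a_\ve-\bar a)e_j)$ and $\nabla\chi_\ve^j=-\cA_\ve^{-1}\nabla w_\ve^j$. So $Q_\ve$ and $C_\ve$ are $2$-equi-integrable, and the limits of quadratic expressions below hold weakly in $L^1(\Omega)$. Both sequences tend weakly to zero.

The difference between $Q_\ve$ and the Hessian of the Newtonian potential of $(a_\ve-\bar a)1_\Omega$ is harmonic, weakly null and bounded in $L^4(\Omega)$. It therefore tends to zero in $\ltoo$, so that
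\begin{equation}\label{eq:hess}
Q_\ve-Q_\ve^t\to0,\qquad\tr Q_\ve-(a_\ve-\bar a)\to0\qquad\text{in }\ltoo .
\end{equation}

\begin{lemma}\label{lm:limits}
Define $S$ by $B^\sharp=\mu(I+S)+\nu A_0$, and pass to a subsequence along which $a_\ve Q_\ve\wk M$. Then
\[
a_\ve C_\ve\wk-D,\qquad C_\ve^tC_\ve\wk S,\qquad Q_\ve^tC_\ve\wk-D,\qquad Q_\ve^tQ_\ve\wk M .
\]
Moreover $\tr M=\sigma^2$, $0\le S\le D/\alpha$ and $\alpha D\le M\le\beta D$ a.e. In particular $\lambda>0$.
\end{lemma}
\begin{proof}
The first two limits restate the definitions of $A_0$ and $B^\sharp$. The columns of $Q_\ve-(a_\ve-\bar a)I$ are divergence-free and weakly null, so the div--curl lemma gives the other two. Applied to the columns of $a_\ve P_\ve$, it gives $a_\ve C_\ve^tC_\ve\wk D$ and $a_\ve C_\ve^tQ_\ve\wk-M$. Hence $0\le S\le D/\alpha$. The trace of $M$ follows from \eqref{eq:hess}.

For $\xi\in\mathbb{R}^n$, pass to the limit in $|(\alpha C_\ve+Q_\ve)\xi|^2\ge0$ and $a_\ve|(\beta C_\ve+Q_\ve)\xi|^2\ge0$. This yields
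\[
0\le\alpha^2S-2\alpha D+M\le M-\alpha D,\qquad0\le\beta^2D-2\beta M+\beta M.\qedhere
\]
\end{proof}

\begin{thm}\label{thm:crit}
Under \eqref{eq:iso} and \eqref{eq:hom}, the following are equivalent:
\begin{enumerate}[(a)]
\item the medium satisfies the conjecture;
\item $B^\sharp=\mu(I+\lambda D)+\nu A_0$ a.e.;
\item $C_\ve+\lambda Q_\ve\to0$ in $L^2$.
\end{enumerate}
\end{thm}
\begin{proof}
Conditions (W1) and (W2) are preserved when $Z_\ve$ is multiplied by $s\in\mathbb{R}$. Expanding $\langle\cB_\ve(E_\ve+sZ_\ve),E_\ve+sZ_\ve\rangle$ and taking $s$ small, of either sign, we see that (a) holds if and only if the cross term always tends to zero. That term is $\mu\langle E_\ve,Z_\ve\rangle+\nu\langle G,Z_\ve\rangle$. So (a) is equivalent to
\begin{equation}\label{eq:orth}
\langle E_\ve,Z_\ve\rangle\to0\quad\text{for all $v_0$ and all $Z_\ve\in\cG$ with } Z_\ve\wk0,\ \cA_\ve Z_\ve\wk0 .
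\end{equation}
This property passes to subsequences, since $Z_\ve$ can be extended by zero.

(a)$\Rightarrow$(b). Work along the subsequence of Lemma~\ref{lm:limits} and fix $v_0\in C_c^\infty(\Omega)$. For $\varphi,\psi\in C_c^\infty(\Omega)^n$ put
\[
Z_\ve=\nabla\sum_j(\varphi_j\chi^j_\ve+\psi_jw_\ve^j)=C_\ve\varphi+Q_\ve\psi+o(1)\quad\text{in }L^2.
\]
By \eqref{eq:corr} and Lemma~\ref{lm:limits},
\[
Z_\ve\wk0,\qquad a_\ve Z_\ve\wk M\psi-D\varphi,\qquad\langle E_\ve,Z_\ve\rangle\to\int_\Omega\nabla v_0\cdot(S\varphi-D\psi)\,dx,
\]
and $\limsup\|Z_\ve\|_2\le C_0(\|\varphi\|_2+\|\psi\|_2)$. By density and a diagonal argument, a sequence with these three limits exists for all $\varphi,\psi\in\ltoo^n$. Since $v_0$ is arbitrary, \eqref{eq:orth} gives
\begin{equation}\label{eq:impl}
\dv(M\psi-D\varphi)=0\quad\Longrightarrow\quad\dv(S\varphi-D\psi)=0 .
\end{equation}

Let $X$ be the range of the constant matrix $D$. By Lemma~\ref{lm:limits}, $M(x)$ has range $X$ and a uniformly bounded inverse $M^{-1}$ on $X$. Put $T=DM^{-1}:X\to X$. Taking $\psi=M^{-1}D\varphi$ in \eqref{eq:impl}, we find that $(S-TD)\varphi$ is divergence-free for every $\varphi\in C_c^\infty(\Omega)^n$. Having compact support, this field has integral zero. Hence $S=TD$.

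Now take $\varphi=0$. Then \eqref{eq:impl} says that $T$ maps divergence-free $X$-valued fields to divergence-free fields. Apply this to the fields $e$ and $(\xi\cdot x)e$, where $e\in X$ and $\xi\perp e$. It follows that $\xi\cdot Te=0$ a.e., so $e$ is an eigenvector of $T(x)$ for a.e.\ $x$. Using a basis of $X$ and the sum of its elements, we conclude that $T(x)$ is a scalar. Taking traces in $D=TM$ shows that this scalar is $\lambda$. Thus $S=\lambda D$, which is (b).

(b)$\Rightarrow$(c). Along every subsequence as in Lemma~\ref{lm:limits},
\[
|C_\ve+\lambda Q_\ve|^2\wk\tr S-2\lambda\tr D+\lambda^2\sigma^2=\tr(S-\lambda D)=0 .
\]

(c)$\Rightarrow$(a). Let $v_0\in C_c^\infty(\Omega)$. By \eqref{eq:corr}, $E_\ve=\nabla v_0-\lambda\Pi(Q_\ve\nabla v_0)+o(1)$. The field $(Q_\ve-(a_\ve-\bar a)I)\nabla v_0$ has divergence $(Q_\ve-(a_\ve-\bar a)I):\nabla^2v_0$. This tends to zero weakly in $L^2$, hence strongly in $H^{-1}$. Therefore
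\begin{equation}\label{eq:exact}
E_\ve=(1+\lambda\bar a)\nabla v_0-\lambda\cA_\ve\nabla v_0+o(1)\quad\text{in }L^2 .
\end{equation}
By density, \eqref{eq:exact} holds for all $v_0\in\hoz$, and \eqref{eq:orth} follows.
\end{proof}

We first apply this criterion to periodic media without sharp interfaces. Let $Y=(0,1)^n$.

\begin{thm}\label{thm:smooth}
Let $a\in H^1_{\mathrm{per}}(Y)$ be non-constant, with values in $[\alpha,\beta]$. Then no medium \eqref{eq:iso} with $a_\ve=a(x/\ve)$ satisfies the conjecture.
\end{thm}
\begin{proof}
Let $\phi$ be the periodic solution of $\Delta\phi=a-\bar a$. Put $Q=\nabla^2\phi$, which is of class $H^1_{\mathrm{per}}$. Let $C$ be the matrix whose columns are the gradients of the usual cell functions of $a$. By the periodic corrector theorem, $C_\ve-C(x/\ve)$ and $Q_\ve-Q(x/\ve)$ tend to zero in $L^2$.

Suppose that the conjecture holds, and put $\ell=1/\lambda$. Theorem~\ref{thm:crit} gives $C=-\lambda Q$, so the cell problem reads $\dv(a(\ell I-Q))=0$. Since $\dv Q=\nabla a$, this means
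\[
Q\nabla a=(\ell-a)\nabla a\quad\text{a.e.}
\]
For $s\in\mathbb{R}$, the chain rule now gives $\dv((a-s)_+Q)=(\ell-s)\nabla(a-s)_+$. Testing with $\nabla\phi$, we obtain
\begin{equation}\label{eq:level}
\int_Y(a-s)_+|Q|^2\,dy=(\ell-s)\int_Y(a-s)_+(a-\bar a)\,dy .
\end{equation}
For $s=0$ this reads $\int_Ya|Q|^2=\ell\sigma^2=\ell\int_Y|Q|^2$. As $Q\neq0$ on $\{a<\bar a\}$, we get $\ell<\operatorname{ess\,sup}a$. Choose $s$ with $\max(\ell,\bar a)<s<\operatorname{ess\,sup}a$. The right side of \eqref{eq:level} is then negative, which is impossible.
\end{proof}

\begin{rmrk}
If $a$ is smooth, the failure already occurs with $\ve g_\ve$ bounded in $\ltoo$. Indeed $M$ is constant, so the proof of (a)$\Rightarrow$(b) uses only $\varphi,\psi\in C^\infty(\overline\Omega)^n$. For these one can build $Z_\ve$ from the smooth periodic cell functions, cut off in a boundary layer of width $\ve$. So for $B_\ve=I$, the restriction $\gamma<1$ of \cite{mm} is sharp for every non-constant smooth periodic scalar conductivity.
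\end{rmrk}

We turn to two phases in the plane, where the answer depends only on $\bar a$ and $A_0$.

\begin{thm}\label{thm:plane}
Let $n=2$ and assume \eqref{eq:iso} and \eqref{eq:hom}, where $a_\ve$ takes only the values $\alpha<\beta$. Put $\tilde a=\alpha+\beta-\bar a$, so that $\sigma^2=\bar a\tilde a-\alpha\beta$. The medium satisfies the conjecture if and only if one of the following holds:
\begin{enumerate}[(a)]
\item the eigenvalues of $A_0$ are the arithmetic mean $\bar a$ and the harmonic mean $\alpha\beta/\tilde a$;
\item $A_0$ is one of the two Hashin--Shtrikman tensors
\[
\Big(\bar a-\frac{\sigma^2}{\tilde a+\alpha}\Big)I,\qquad\Big(\bar a-\frac{\sigma^2}{\tilde a+\beta}\Big)I .
\]
\end{enumerate}
\end{thm}
\begin{proof}
\emph{Step 1: a weak limit.} As in the translation method (cf.~\cite{milton}), we use the weak continuity of determinants. The div--curl lemma gives $\det P_\ve\wk1$ and $a_\ve^2\det P_\ve\wk\det A_0$. Since $a_\ve^2=(\alpha+\beta)a_\ve-\alpha\beta$,
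\[
a_\ve\det P_\ve\wk\delta:=\frac{\det A_0+\alpha\beta}{\alpha+\beta}.
\]
Put $\tau_\ve=1-\frac\lambda2(a_\ve-\bar a)$. Then
\begin{equation}\label{eq:tau}
\tau_\ve\wk1,\qquad2a_\ve\tau_\ve\wk\tr A_0,\qquad2a_\ve\tau_\ve=(2-\lambda\tilde a)a_\ve+\lambda\alpha\beta .
\end{equation}
Consequently,
\[
R_\ve:=a_\ve\big(P_\ve^tP_\ve-2\tau_\ve P_\ve+(\det P_\ve)I\big)\ \wk\ R:=(\lambda\tilde a-1)A_0+(\delta-\lambda\alpha\beta)I .
\]

\emph{Step 2: the conjecture holds if and only if $R=0$.} Put $N_\ve=C_\ve+\lambda Q_\ve$. By Theorem~\ref{thm:crit}, the conjecture means that $N_\ve\to0$ in $L^2$. If this holds, \eqref{eq:hess} gives $P_\ve-P_\ve^t\to0$ and $\tr P_\ve-2\tau_\ve\to0$ in $L^2$. The Cayley--Hamilton theorem then gives $R_\ve\to0$ in $L^1$, so $R=0$.

For the converse, let $N^+$ denote the orthogonal projection of a $2\times2$ matrix $N$ onto the span of $I$ and the skew-symmetric matrices. Then $|N^+|^2=\frac12|N|^2+\det N$, and hence
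\[
a_\ve|P_\ve^+-\tau_\ve I|^2=\tfrac12\tr R_\ve-a_\ve\tau_\ve(\tr P_\ve-2\tau_\ve).
\]
The last term tends weakly to zero. Indeed, by \eqref{eq:tau}, $a_\ve\tau_\ve$ is affine in $a_\ve$, and both $\tr P_\ve-2\tau_\ve$ and $a_\ve(\tr P_\ve-2\tau_\ve)$ are weakly null. So $R=0$ implies $P_\ve^+-\tau_\ve I\to0$ in $L^2$. By \eqref{eq:hess}, this says that $N_\ve^+\to0$.

The columns of $N_\ve$ belong to $\cG$, so $\int_\Omega\det N_\ve=0$. Therefore $\|N_\ve\|_2^2=2\|N_\ve^+\|_2^2\to0$.

\emph{Step 3: the solutions of $R=0$.} Recall that $\tr A_0=2\bar a-\lambda\sigma^2$. Thus $\lambda\tilde a=1$ if and only if $\tr A_0=\bar a+\alpha\beta/\tilde a$. In that case $R=0$ reduces to $\det A_0=\bar a\alpha\beta/\tilde a$, and we obtain (a).

If $\lambda\tilde a\ne1$, then $R=0$ forces $A_0=(\bar a-\lambda\sigma^2/2)I$. For such $A_0$, expanding in $\lambda$ gives
\[
R=-\frac{\sigma^2}{\alpha+\beta}\Big(1-\lambda\,\frac{\tilde a+\alpha}2\Big)\Big(1-\lambda\,\frac{\tilde a+\beta}2\Big)I .
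\]
The two roots are the two cases of (b).
\end{proof}

\begin{rmrk}
Case (a) is realized by simple laminates, and case (b) by assemblages of coated discs (cf.~\cite{hs,milton}). The checkerboard has $A_0=\sqrt{\alpha\beta}\,I$, strictly between the tensors in (b). It therefore violates the conjecture at every contrast.
\end{rmrk}

\section{Low-cost control --- Non-periodic Case}\label{sec:control}

Let $V$ be the closure of $U$ in $\hmo$. For $\theta\in\hmo$ put
\[
J_0(\theta)=\frac12\int_\Omega B^\sharp\nabla u\cdot\nabla u\,dx,\qquad-\dv(A_0\nabla u)=f+\theta,\quad u\in\hoz .
\]
Let $F_\ve$ equal $J_\ve$ on $U$, let $F$ equal $J_0$ on $V$, and let both be $+\infty$ elsewhere. We use sequential $\Gamma$-convergence for the weak topology of $\hmo$. For period $\ve$, $F_\ve$ $\Gamma$-converges to $F$ by \cite[Theorem 4.1]{mm}. Here $\ve$ is the price of the control and need not be a length scale of the medium.

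The $\limsup$-inequality always holds. Given $\theta\in V$, choose $\theta_\ve\in U$ converging strongly to $\theta$, so slowly that $\ve\|\theta_\ve\|_2^2\to0$, and apply \eqref{eq:strong}. Only the $\liminf$-inequality is in question.

\begin{thm}\label{thm:cost}
For every medium, every $f$ and every $U$,
\[
k\Big(\frac{c\alpha^2}{d\beta^2}\Big)\min F\le\liminf_{\ve\to0}\min F_\ve\le\limsup_{\ve\to0}\min F_\ve\le\min F .
\]
The constant cannot be increased, even when $f=0$, $U$ is a half-space, and the medium is a smooth scalar laminate of period $\ve^{1/3}$.
\end{thm}
\begin{proof}
The upper bound follows from the $\limsup$-inequality. It shows that the optimal states are bounded in $\hoz$, so the optimal controls are bounded in $\hmo$. Their weak cluster points lie in $V$, and Theorem~\ref{thm:bound}(ii) gives the lower bound.

Let $\kappa>k(c\alpha^2/(d\beta^2))$ and $f=0$. Use case (ii) of Theorem~\ref{thm:sharp} with period $\ve^{1/3}$. It gives $g_\ve\wk g\ne0$ with $g$ smooth, $\ve\|g_\ve\|_2^2=O(\ve^{1/3})$ and $\lim J_\ve(g_\ve)<\kappa J_0(g)$. Let $p\in\hoz$ be the derivative of $J_0$ at $g$, and put
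\[
U=\Big\{\theta\in\ltoo:\int_\Omega\theta p\,dx\ge\int_\Omega gp\,dx\Big\}.
\]
By convexity, $\min F=J_0(g)$. Since $\int g_\ve p\to\int gp=2J_0(g)>0$, there are $s_\ve\to1$ with $s_\ve g_\ve\in U$ for small $\ve$. Hence $\limsup\min F_\ve<\kappa\min F$.
\end{proof}

We now find the control sets for which periodicity can be dropped. The sufficiency of the condition below is close in spirit to the compactness result of Boccardo and Murat \cite{bm}.

\begin{thm}\label{thm:sets}
Fix $U$ and $q\in(1,2)$. The following are equivalent:
\begin{enumerate}[(a)]
\item every subset of $U$ which is bounded in $\hmo$ is relatively compact in $W^{-1,q}(\Omega)$;
\item $F_\ve$ $\Gamma$-converges to $F$ for every $f\in\ltoo$, every sequence $\ve\to0$ and every medium, with any ellipticity constants.
\end{enumerate}
If (a) fails, then (b) fails for $B_\ve=I$ and a mixture of two isotropic phases of arbitrarily small contrast.
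\end{thm}
\begin{proof}
Assume (a), and let $\theta_\ve\in U$ converge weakly to $\theta$. Put
\[
G=\nabla(-\Delta)^{-1}(f+\theta),\qquad K_\ve=\nabla(-\Delta)^{-1}(\theta_\ve-\theta).
\]
Then $\nabla u_\ve=\cA_\ve^{-1}(G+K_\ve)$. With $E_\ve=\cA_\ve^{-1}G$,
\begin{equation}\label{eq:cross}
J_\ve(\theta_\ve)\ge\tfrac12\langle\cB_\ve E_\ve,E_\ve\rangle+\langle\cA_\ve^{-1}\cB_\ve E_\ve,K_\ve\rangle .
\end{equation}
The sequence $K_\ve$ is bounded in $L^2$ and tends to zero in $L^q$, hence in $L^{4/3}$. By Lemma~\ref{lm:equi}, $\cA_\ve^{-1}\cB_\ve E_\ve$ is $2$-equi-integrable. So the last term of \eqref{eq:cross} tends to zero, and \eqref{eq:strong} gives (b).

Suppose that (a) fails. Then there are $\theta_m\in U$ with $\theta_m\wk\theta\in V$, such that the fields $K_m=\nabla(-\Delta)^{-1}(\theta_m-\theta)$ stay away from zero in $L^q$. Being bounded in $L^2$, they stay away from zero in $L^1(\omega)$ for some compact $\omega\subset\Omega$. Hence $\limsup\int|\nabla\phi\cdot K_m|>0$ for some $\phi\in C_c^\infty(\Omega)$ which equals a coordinate function on $\omega$. By density we can choose $f\in\ltoo$ with $G=\nabla(-\Delta)^{-1}(f+\theta)$ so close to $\nabla\phi$ that, along a subsequence,
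\[
\int_\Omega|G\cdot K_m|\,dx\ge\eta>0 .
\]

Let $s_m=1$ where $G\cdot K_m\ge0$, and $s_m=-1$ elsewhere. Put $A_m=(1+hs_m)I$ and $B_m=I$. In operator norm, $\cA_m^{-2}=1-2h\Pi s_m+O(h^2)$, uniformly in $m$. Since $K_m\wk0$, for every small $h>0$ we get
\[
\limsup_m\,\langle\cA_m^{-2}G,K_m\rangle\le-h\eta .
\]
Fix such an $h$, and pass to a subsequence which is a medium.

Choose $\theta_m'\in U$ converging strongly to $\theta$. For $0<t<1$, the controls $\vartheta_m=(1-t)\theta_m'+t\theta_m$ belong to $U$ and converge weakly to $\theta$. The gradients of their states are $\cA_m^{-1}(G+tK_m)+o(1)$, and
\[
\limsup_m\tfrac12\|\cA_m^{-1}(G+tK_m)\|_2^2\le F(\theta)-th\eta+C_0t^2 .
\]
Fix $t$ so that the right side is less than $F(\theta)$. Label the medium by a sequence $\ve_m\downarrow0$ with $\ve_m\|\vartheta_m\|_2^2\to0$. The $\liminf$-inequality then fails.
\end{proof}

\begin{rmrk}
The positive cone satisfies (a), by Murat's lemma \cite{murat}. So does any $U$ bounded in $L^1(\Omega)$, by compact embedding and interpolation. For these sets, \cite[Theorem 4.1]{mm} holds in every symmetric medium.
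\end{rmrk}

Finally, we identify the media of \S\ref{sec:iso} which need no restriction on $U$ or on the price.

\begin{prop}\label{prop:all}
Assume \eqref{eq:iso} and \eqref{eq:hom}. Then \textup{(W2)} alone implies \eqref{eq:main} with $\kappa=1$ if and only if the medium satisfies the conjecture and
\begin{equation}\label{eq:tuned}
\mu(1+\lambda\bar a)I+\nu A_0=0 .
\end{equation}
In that case $F_\ve$ $\Gamma$-converges to $F$ for all $f$ and $U$.
\end{prop}
\begin{proof}
The stated property implies the conjecture, so we may assume \eqref{eq:exact} and $S=\lambda D$. As in the proof of \eqref{eq:orth}, the property means that $\langle\cA_\ve^{-1}\cB_\ve E_\ve,K_\ve\rangle\to0$ for every $v_0$ and every $K_\ve\wk0$ in $\cG$. Equivalently, $\cA_\ve^{-1}\cB_\ve E_\ve$ is relatively compact in $L^2$ for every $v_0$. By \eqref{eq:exact},
\[
\cA_\ve^{-1}\cB_\ve E_\ve=-\mu\lambda\nabla v_0+\cA_\ve^{-1}\Pi(L\nabla v_0)+o(1),
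\]
where $L$ is the matrix on the left of \eqref{eq:tuned}.

Let $\nabla w$ be the weak limit of $\cA_\ve^{-1}\Pi(L\nabla v_0)$. By \eqref{eq:strong} with cost $I$, the squared norms tend to $\int_\Omega(I+\lambda D)\nabla w\cdot\nabla w$. Compactness is therefore equivalent to $D\nabla w=0$. As $D\neq0$ is constant and $w\in\hoz$, this means $w=0$, that is, $\dv(L\nabla v_0)=0$. This holds for all $v_0$ exactly when $L=0$. The last assertion follows since \eqref{eq:main} then gives the $\liminf$-inequality.
\end{proof}

Condition \eqref{eq:tuned} never holds for $B_\ve=I$. For two phases in the plane it leaves only the Hashin--Shtrikman tensors, each with at most one cost up to a factor. For the lower tensor this cost is $\big(a_\ve-\alpha(\bar a+\beta)/(\bar a+\beta+2\alpha)\big)I$. It is positive definite, so the exceptional case does occur.

\section*{Conclusion}

For symmetric coefficients, we have found the best constants in the weak-data energy inequality, and the control sets for which low-cost homogenization needs no periodicity. Theorem~\ref{thm:bound} uses the spectral theorem, and we have not determined the best constants for non-symmetric $A_\ve$. For $n\ge3$, Theorem~\ref{thm:crit} still decides the conjecture for two-phase media satisfying \eqref{eq:iso} and \eqref{eq:hom}, but we do not have a list of the tensors $A_0$ that can occur when it holds.

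\begin{thebibliography}{99}

\bibitem{bh} F.~L.~Bauer and A.~S.~Householder, Some inequalities involving the euclidean condition of a matrix, Numer. Math. 2 (1960), 308--311.

\bibitem{beran} M.~Beran, Use of the variational approach to determine bounds for the effective permittivity in random media, Nuovo Cimento 38 (1965), 771--782.

\bibitem{bm} L.~Boccardo and F.~Murat, Almost everywhere convergence of the gradients of solutions to elliptic and parabolic equations, Nonlinear Anal. 19 (1992), 581--597.

\bibitem{gv} T.~Ghosh and M.~Vanninathan, Convergence relative to a microstructure: properties, optimal bounds and application, preprint.

\bibitem{hs} Z.~Hashin and S.~Shtrikman, A variational approach to the theory of the effective magnetic permeability of multiphase materials, J. Appl. Phys. 33 (1962), 3125--3131.

\bibitem{km} S.~Kesavan and T.~Muthukumar, Low-cost control problems on perforated and non-perforated domains, Proc. Indian Acad. Sci. Math. Sci. 118 (2008), 133--157.

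\bibitem{kr} S.~Kesavan and M.~Rajesh, On the limit matrix obtained in the homogenization of an optimal control problem, Proc. Indian Acad. Sci. Math. Sci. 112 (2002), 337--346.

\bibitem{ksjp} S.~Kesavan and J.~Saint Jean Paulin, Homogenization of an optimal control problem, SIAM J. Control Optim. 35 (1997), 1557--1573.

\bibitem{mm} R.~Mahadevan and T.~Muthukumar, Homogenization of some low-cost control problems, arXiv:0910.2761 (2009).

\bibitem{milton} G.~W.~Milton, The Theory of Composites, Cambridge University Press, 2002.

\bibitem{murat} F.~Murat, L'injection du c\^one positif de $H^{-1}$ dans $W^{-1,q}$ est compacte pour tout $q<2$, J. Math. Pures Appl. 60 (1981), 309--322.

\bibitem{mt} F.~Murat and L.~Tartar, $H$-convergence, in: Topics in the Mathematical Modelling of Composite Materials, Birkh\"auser, 1997, 21--43.

\bibitem{mn} T.~Muthukumar and A.~K.~Nandakumaran, Homogenization of low-cost control problems on perforated domains, J. Math. Anal. Appl. 351 (2009), 29--42.

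\end{thebibliography}
\end{document}
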